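# Alternating Iteration for Parameter-Dependent Distributionally Robust Optimization with Semialgebraic Moment Data and No Slater or Tail Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study distributionally robust optimization with decision-dependent conic moment conditions, a compact decision set, continuous data and nonempty ambiguity sets. We give an alternating iteration algorithm whose subproblems are solved globally but inexactly. All its cluster points are optimal, provided that an optimal solution exists, one parameter is large enough, and the cone, the support and the dependence on the random vector are semialgebraic. The support may be unbounded, and no Slater condition, tail condition or strong duality is needed. For compact support, a modified algorithm finds the parameter itself, and its whole sequence converges for almost every tie-breaking vector. For finite support, we characterize the cones for which a measurable method can solve every solvable instance; one cone in $\mathbb R^3$ admits no such method. We also show that the convergence theorem of Lin, Zhang and Shi is false as stated.

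**Keywords:** distributionally robust optimization; decision-dependent ambiguity; alternating iteration; constraint qualification

**MSC:** 90C30; 90C34; 90C47

## 1. Introduction

Distributionally robust optimization (DRO) evaluates a decision by its worst expected loss over a set of distributions. Sets described by moments go back to Scarf [1], and the mean–covariance set of Delage and Ye [2] is now standard. When the decision affects the uncertainty, the set must depend on it. Zhang, Xu and Zhang [3] introduced the parameter-dependent conic model studied here and proved its stability under Slater-type conditions. Royset and Wets [4] developed an approximation theory for decision-dependent ambiguity.

Most algorithms for such models use duality. Luo and Mehrotra [5] derive dual reformulations, assuming for the mean–covariance set that Slater's condition holds at every decision. Rahimian and Mehrotra [6] give a finitely convergent cutting-plane method for finite supports and polyhedral sets with decision-dependent right-hand sides. For moment sets on unbounded supports, Tian and Zeng [7] analyze column generation under a uniform tail condition.

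Lin, Zhang and Shi [8] instead alternate between an outer problem over stored distributions and an inner problem that supplies a new one, following Pflug and Wozabal [9]. Their Theorem 1 asserts, for finite support, that a cluster point satisfying the Slater condition is optimal. Example 1 below disproves this assertion, so the algorithm has to be changed.

Removing the regularity assumptions raises further difficulties. Without a Slater condition, a minimizing sequence can converge to the worst decision even though an optimal one exists (Example 2). In pessimistic bilevel programming, the same lack of semicontinuity has motivated weaker solution concepts [10]. On an unbounded support, a duality gap can also hide the optimal decision (Example 3).

This paper makes three contributions, under the standing assumptions of Section 2.

First, suppose that an optimal solution exists and that the cone, the support and the dependence on the random vector are semialgebraic. For every sufficiently large value of one parameter, all cluster points of our algorithm are optimal (Theorem 1). The support may be unbounded, and the dependence on the decision need only be continuous.

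Second, for compact support we remove the parameter and obtain convergence of the whole sequence for almost every tie-breaking vector (Theorem 2). The modified algorithm has the property asserted in [8] for every cone. For finite support and a semialgebraic cone, the Slater condition is replaced by the existence of a solution, which is necessary.

Third, we show that the remaining restrictions cannot simply be dropped. For finite support, the modified algorithm with suitable tolerances handles every cone that any measurable method can handle, and some cones cannot be handled (Theorem 3 and Example 4). For unbounded support, no deterministic finite-precision method can dispense with the parameter (Proposition 1). We know of no earlier method for this model with these guarantees.

Several ingredients are classical. The exchange argument is due to Blankenship and Falk [11]. Inner constraints are penalized under calmness in [12], and penalties without constraint qualifications come from Łojasiewicz-type growth estimates, as in [13]. Our simultaneous comparison of all penalty levels resembles Lepskii's method in statistics [14]. The proof of Theorem 3 uses a special case of Solecki's construction [15, Theorem 3.1] and a theorem of Hurewicz [16].

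Section 2 presents the model and the algorithm, Section 3 treats compact support, and Section 4 contains the examples. Throughout, $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices), $\operatorname{dist}$ is the associated distance, and $r_+=\max\{r,0\}$. A point is *$\delta$-optimal* if it is feasible and its value is within $\delta$ of the global optimum.

## 2. The DRO Model and a Multilevel Algorithm

The problem is

$$\min_{x\in X}\ v(x),\qquad v(x):=\sup_{P\in\mathcal P(x)}\mathbb E_P[f(x,\xi)],\qquad \mathcal P(x):=\{P:\mathbb E_P[\Psi(x,\xi)]\in\mathcal K\}.\tag{1}$$

Here $P$ ranges over the Borel probability measures on $\Xi$ for which both integrands are integrable. Our standing assumptions are:

- $X\subset\mathbb R^n$ is nonempty and compact, and $\Xi\subset\mathbb R^d$ is nonempty and closed;
- $\mathcal K\subset\mathbb R^m$ is a closed convex cone;
- $f$ and $\Psi$ are continuous on $X\times\Xi$, and $\mathcal P(x)\ne\emptyset$ for every $x\in X$.

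Put $v^*=\inf_Xv$. An optimal solution is a point with $v(x)=v^*<\infty$. The Slater condition at $x$ is

$$0\in\operatorname{int}\big(\{\mathbb E_P[\Psi(x,\xi)]:P\}-\mathcal K\big).\tag{2}$$

The expectation of an integrable random vector with values in a set lies in the convex hull of that set [17]. Hence

$$v(x)=\sup\{u:(u,z)\in M(x),\ z\in\mathcal K\},\qquad M(x):=\operatorname{conv}\{(f(x,\xi),\Psi(x,\xi)):\xi\in\Xi\}.$$

In particular, finitely supported distributions suffice in (1).

Fix $\xi_0\in\Xi$. For $s>0$, put $\Xi(s)=\Xi$ if $\Xi$ is compact, and $\Xi(s)=\{\xi\in\Xi:\|\xi-\xi_0\|\le s\}$ otherwise. Let $M_s(x)$ be the compact set obtained by using $\Xi(s)$ in the definition of $M(x)$.

Fix positive, nonincreasing *tolerances* $\eta_i\to0$, and let $\mathscr P_i$ be the set of distributions on $\Xi(1/\eta_i)$. For each *level* $i\ge1$, define

$$L_i(x,P)=\mathbb E_P[f(x,\xi)]-2^i\operatorname{dist}(\mathbb E_P[\Psi(x,\xi)],\mathcal K),\qquad w_i(x)=\max_{P\in\mathscr P_i}L_i(x,P).$$

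The function $L_i(x,\cdot)$ is concave, and the maximum is attained because $M_{1/\eta_i}(x)$ is compact. Every finitely supported member of $\mathcal P(x)$ eventually belongs to $\mathscr P_i$, so

$$\liminf_{i\to\infty}w_i(x)\ge v(x).\tag{3}$$

Let $\mu_i(r)$ be the supremum of $|L_i(x,P)-L_i(y,P)|$ over $P\in\mathscr P_i$ and $x,y\in X$ with $\|x-y\|\le r$. By uniform continuity, $\mu_i(r)\to0$ as $r\to0$. The function $w_i$ is continuous with the same modulus. Consequently, if $P$ is $\delta$-optimal in the definition of $w_i(y)$, then

$$L_i(x,P)\ge w_i(x)-\delta-2\mu_i(\|x-y\|)\qquad(x\in X).\tag{4}$$

For a point with $v(x)<\infty$, set

$$\kappa(x)=\sup_{i\ge1}\frac{(w_i(x)-v(x))_+}{\eta_i}\in[0,\infty].$$

We use two growth theorems. A semialgebraic function of $s$ is eventually bounded by a power of $s$ [18, Proposition 2.6.1]. A function definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential and restricted analytic functions, is eventually bounded by a fixed iterate of the exponential [19]. Let $\log^*i$ be the number of applications of $\log$ needed to bring $i$ to at most $1$.

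**Lemma 1.** *Let $v(x)<\infty$. Then $\kappa(x)<\infty$ in each of the following cases:*

*(a) condition (2) holds at $x$, and the tolerances are arbitrary;*

*(b) $\mathcal K$, $\Xi$, $f(x,\cdot)$ and $\Psi(x,\cdot)$ are semialgebraic, and $\eta_i=1/i$;*

*(c) these four objects are definable in $\mathbb R_{\mathrm{an},\exp}$, and $\eta_i=1/(1+\log^*i)$.*

**Proof.** Each $w_i(x)$ is finite, so only large $i$ matter.

(a) Take a simplex inside the set in (2) that contains $0$ in its interior. Convex combinations of representations of its vertices give $\beta>0$ and $b\in\mathbb R$ with the following property. Every vector of norm at most $\beta$ equals $z'-k'$, where $k'\in\mathcal K$, $(u',z')\in M(x)$ and $u'\ge b$.

Let $(u,z)\in M(x)$ and $r=\operatorname{dist}(z,\mathcal K)>0$. Write $z=k+e$ with $k\in\mathcal K$ and $\|e\|=r$, and represent $-\beta e/r$ as above. Then $(\beta z+rz')/(\beta+r)\in\mathcal K$, so $\beta u+rb\le(\beta+r)v(x)$. Equivalently, $u\le v(x)+r(v(x)-b)/\beta$, which also holds for $r=0$. Thus

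$$w_i(x)\le v(x)\quad\text{whenever }2^i\ge(v(x)-b)/\beta.\tag{5}$$

(b), (c) Let $\rho(s)$ be the least $\rho\ge0$ such that

$$u-\rho\operatorname{dist}(z,\mathcal K)\le v(x)+1/s\qquad\text{for all }(u,z)\in M_s(x).\tag{6}$$

This number is finite even without definability. Indeed, on the compact part of $M_s(x)$ where $u\ge v(x)+1/s$, the distance is positive and hence bounded away from zero.

By Carathéodory's theorem, (6) is a first-order formula in $m+2$ points of $\Xi(s)$ and their weights. So $\rho(\cdot)$ is semialgebraic in case (b), by the Tarski–Seidenberg theorem, and definable in case (c). In both cases the growth theorems give $\rho(1/\eta_i)\le2^i$ for large $i$. For those $i$, (6) yields $w_i(x)\le v(x)+\eta_i$. ∎

The algorithm keeps cuts from all levels and lowers those of level $i$ by $\tau\eta_i$.

**Table 1.** The Multilevel Alternating Iteration Algorithm.

> 1. Choose $\tau\ge0$ and $P_0\in\mathscr P_1$. Put $\mathcal C_1=\{(1,P_0)\}$ and $k=1$.
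> 2. Find an $\eta_k$-optimal solution $(x_k,t_k)$ of the outer problem
> $$\min_{x\in X,\,t}\ t\quad\text{s.t.}\quad L_i(x,P)-\tau\eta_i\le t\quad\text{for all }(i,P)\in\mathcal C_k.$$
> 3. For $i=1,\dots,k$, find an $\eta_k$-optimal solution $P_{k,i}$ of the inner problem $\max_{P\in\mathscr P_i}L_i(x_k,P)$.
> 4. Put $\mathcal C_{k+1}=\mathcal C_k\cup\{(i,P_{k,i}):i\le k\}$, increase $k$ by one, and return to step 2.

**Theorem 1.** *Suppose that (1) has an optimal solution $x^*$ with $\kappa(x^*)<\infty$, as happens if any case of Lemma 1 applies at $x^*$. Run the algorithm in Table 1 with $\tau\ge\kappa(x^*)$. Then every cluster point of $\{x_k\}$ is an optimal solution of (1). Moreover, $t_k-\eta_k\le v^*$ for all $k$, and $t_k\to v^*$.*

**Proof.** *Step 1.* Every stored pair satisfies

$$L_i(x^*,P)-\tau\eta_i\le w_i(x^*)-\tau\eta_i\le v^*.$$

Hence $(x^*,v^*)$ is feasible in every outer problem, and $t_k\le v^*+\eta_k$.

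*Step 2.* Let $x_{k_l}\to\bar x$ and fix $i$. For large $l$, the pair $(i,P_{k_{l-1},i})$ belongs to $\mathcal C_{k_l}$. By (4),

$$t_{k_l}\ge w_i(x_{k_l})-\eta_{k_{l-1}}-2\mu_i(\|x_{k_l}-x_{k_{l-1}}\|)-\tau\eta_i.$$

Therefore $\liminf_lt_{k_l}\ge w_i(\bar x)-\tau\eta_i$.

*Step 3.* Let $i\to\infty$. By (3) and Step 1,

$$v^*\le v(\bar x)\le\liminf_lt_{k_l}\le\limsup_lt_{k_l}\le v^*.$$

So $\bar x$ is optimal and $t_{k_l}\to v^*$. Every subsequence of $\{x_k\}$ has a convergent subsequence, so $t_k\to v^*$. ∎

**Remark 1.** For finite $\Xi$, cases (b) and (c) restrict only the cone. Case (b) covers polyhedral, second-order, semidefinite and copositive cones, and case (c) adds exponential and relative entropy cones. For $\Xi=\mathbb R^d$, case (b) covers polynomial moments and semialgebraic losses whose coefficients are arbitrary continuous functions of $x$. As in [8], the outer problems are nonconvex in general, and we make no claim about the cost of solving the subproblems.

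## 3. Compact Support and a Modified Algorithm

In this section $\Xi$ is compact. Then $\mathscr P_i$ does not depend on $i$, and $w_i\ge w_{i+1}\ge v$. The finiteness of $\rho(s)$ in (6) gives

$$w_i(x)\downarrow v(x),\qquad\text{and hence}\qquad\min_Xw_i\downarrow v^*.\tag{7}$$

We can therefore estimate $v^*$ from above and make $\tau$ a variable of the outer problem.

**Table 2.** The Modified Multilevel Algorithm.

> 1. Choose $a\in\mathbb R^n$ and a distribution $P_0$. Put $\mathcal C=\{P_0\}$ and $j=1$.
> 2. Find an $\eta_j$-optimal solution $y$ of $\min_{x\in X}\max_{P\in\mathcal C}L_j(x,P)$, with objective value $t$. Find an $\eta_j$-optimal solution $Q$ of $\max_PL_j(y,P)$ and add it to $\mathcal C$. If $L_j(y,Q)>t+2\eta_j$, repeat this step. Otherwise put $U_j=L_j(y,Q)+\eta_j$.
> 3. Find an $\eta_j$-optimal solution $(x,\tau)$ of
> $$\min_{x\in X,\,\tau\ge0}\ \tau+a^\top x\quad\text{s.t.}\quad L_i(x,P)-\tau\eta_i\le U_j\quad(i\le j,\ P\in\mathcal C).$$
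> For each $i\le j$, find an $\eta_j$-optimal solution $P_i$ of $\max_PL_i(x,P)$ and add it to $\mathcal C$. If $L_i(x,P_i)-\tau\eta_i>U_j+2\eta_j$ for some $i\le j$, repeat this step.
> 4. Put $(x_j,\tau_j)=(x,\tau)$, increase $j$ by one, and return to step 2.

**Theorem 2.** *Let $\Xi$ be compact. For each $j$, steps 2 and 3 of Table 2 are repeated finitely often, and the following hold.*

*(i) $v(x_j)\to v^*$, and every cluster point of $\{x_j\}$ that satisfies (2) is optimal.*

*(ii) If some optimal solution $x^*$ has $\kappa(x^*)<\infty$, then $\{\tau_j\}$ is bounded, $v(x_j)-v^*=O(\eta_j)$, and every cluster point is optimal. In this case, for Lebesgue-almost every $a$, the whole sequence $\{x_j\}$ converges.*

*(iii) If there is no such $x^*$, then $\tau_j\to\infty$.*

*In particular, if $\Xi$ is finite, $\mathcal K$ is semialgebraic and $\eta_i=1/i$, then (ii) applies exactly when (1) has an optimal solution.*

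**Proof.** *Step 1: the loops end.* Choose $\delta>0$ with $2\mu_i(\delta)\le\eta_j$ for all $i\le j$. Suppose that a pass of either loop produces a point within $\delta$ of a point from an earlier pass of that loop. By (4), the cuts from the earlier pass give

$$t\ge w_j(y)-2\eta_j\quad\text{in step 2},\qquad U_j+\tau\eta_i\ge w_i(x)-2\eta_j\ \ (i\le j)\quad\text{in step 3}.$$

The loop then stops. Since $X$ is compact, both loops are finite.

*Step 2: basic estimates.* The stopping tests and the accuracy of the subproblems give

$$v^*\le w_j(y)\le U_j\le\min_Xw_j+4\eta_j,\tag{8}$$

$$w_i(x_j)\le U_j+\tau_j\eta_i+3\eta_j\qquad(i\le j).\tag{9}$$

By (7), $U_j\to v^*$. Define

$$G_j(x)=\max_{i\le j}\frac{w_i(x)-v^*}{\eta_i}\ge0,\qquad G(x)=\sup_jG_j(x).$$

Again by (7), $G(x)<\infty$ exactly when $x$ is optimal and $\kappa(x)<\infty$. Since $U_j\ge v^*$, the pair $(x,G_j(x))$ is feasible in step 3. Thus

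$$\tau_j+a^\top x_j\le G_j(x)+a^\top x+\eta_j\qquad(x\in X).\tag{10}$$

*Step 3: proof of (i).* Fix $x\in X$ and $l\ge1$. For $j\ge l$, the monotonicity of $\eta_i$ and $w_i$ gives

$$\eta_jG_j(x)\le\max\{\eta_jG_l(x),\ w_l(x)-v^*\}.$$

By (10), $\limsup_j\eta_j\tau_j\le w_l(x)-v^*$. Taking the infimum over $x$ and $l$ shows that $\eta_j\tau_j\to0$. Now (9) with $i=j$ yields $v(x_j)\to v^*$.

Suppose that the set in (2) at a cluster point $\bar x$ contains the ball of radius $2\beta$ about $0$. For $x$ near $\bar x$, the corresponding set is closed and convex. By uniform continuity of $\Psi$, its support function is at least $\beta$ on unit vectors, so it contains the ball of radius $\beta$. Apply (5) with $b=\min_{X\times\Xi}f$. For one sufficiently large $i$, we obtain $v=w_i$ on a neighborhood of $\bar x$. Hence $v$ is continuous at $\bar x$, and $v(\bar x)=v^*$.

*Step 4: proof of (ii) and (iii).* If a subsequence of $(x_j,\tau_j)$ converges to $(\bar x,\bar\tau)$, then (9) gives $G(\bar x)\le\bar\tau$. So $\bar x$ is optimal and $\kappa(\bar x)<\infty$. This proves (iii).

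In case (ii), inequality (10) at $x^*$ bounds $\{\tau_j\}$. The preceding argument then applies to every cluster point of $\{x_j\}$. Also, (8) and (9) give

$$v(x_j)-v^*\le(\kappa(x^*)+\tau_j+7)\eta_j.$$

Finally, $\gamma(a)=\inf_{x\in X}\{G(x)+a^\top x\}$ is finite and concave on $\mathbb R^n$, so it is differentiable almost everywhere. By (10) and $G(\bar x)\le\bar\tau$, every cluster point $\bar x$ attains $\gamma(a)$. It is therefore a supergradient of $\gamma$ at $a$. Wherever $\gamma$ is differentiable, the cluster point is unique. ∎

**Remark 2.** The vector $a$ need not be small. It only selects among exact optimal solutions, because $G$ is infinite elsewhere.

We next determine how far the assumption on the cone can be weakened. Fix $\mathcal K$ and $\Xi=\{\xi_1,\dots,\xi_N\}$, and let $\Delta\subset\mathbb R^N$ be the probability simplex. The data at one decision form a $(1+m)\times N$ matrix with columns $(f(x,\xi_l),\Psi(x,\xi_l))$. This matrix lies in the closed set

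$$D=\{A:Ap\in\mathbb R\times\mathcal K\text{ for some }p\in\Delta\}.$$

Instances with $X=[0,1]$ are the elements of $C([0,1],D)$, equipped with the uniform metric and its Borel sets.

A *rule* is a jointly measurable map $\Phi:C([0,1],D)\times\Omega\to[0,1]$, where $\Omega$ is a probability space. Any deterministic or randomized method with measurable iterates defines the rule $\limsup_kx_k$. If all cluster points are optimal, this rule returns an optimal solution.

**Theorem 3.** *For a closed convex cone $\mathcal K$ and $N$ scenarios, the following are equivalent.*

*(a) For some choice of tolerances, $\kappa$ is finite at every point of every instance. With this choice, Theorem 2(ii) applies to every instance that has an optimal solution.*

*(b) Some rule returns an optimal solution with positive probability on every instance with $X=[0,1]$ that has one.*

**Proof.** Assume (a), and run Table 2 with $a=0$ and exact solutions. After eliminating $\tau$, each subproblem optimizes over a fixed compact set a function that is continuous in the variable and measurable in the instance. The measurable maximum theorem [20, Theorem 18.19] provides measurable optimizers. So (b) follows from Theorem 2.

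Now assume that (a) fails. Write $V(A)$ and $W_i(A)$ for the values of $v$ and $w_i$ at the data matrix $A$. The $W_i$ are continuous and decrease to $V$. Thus $V$ is upper semicontinuous, and it is clearly locally bounded.

*Step 1: a closed set with dense jumps.* Call a nonempty compact subset of $D$ *good* if the restriction of $V$ to it is continuous. Suppose that good sets $D_1,D_2,\dots$ covered $D$. By Dini's theorem, $e_{l,i}:=\max_{D_l}(W_i-V)$ would decrease to $0$ as $i\to\infty$. Then

$$\eta_i=2^{-i}+\sum_{l\ge1}2^{-l}\frac{e_{l,i}}{1+e_{l,1}}$$

would satisfy (a). So no such cover exists.

Let $O$ be the union of the relatively open subsets of $D$ that can be covered by countably many good sets. By the Lindelöf property, $O$ has such a cover. Hence $Z=D\setminus O$ is nonempty and closed. Let $\underline V$ be the lower semicontinuous hull of $V|_Z$, and put $J=\{A\in Z:V(A)>\underline V(A)\}$.

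The set $J$ is dense in $Z$. Otherwise some closed ball centered in $Z$ would meet $Z$ in a good set, and its center would belong to $O$.

For $A\in Z$ and $\varepsilon>0$, the set

$$\{A'\in Z:\underline V(A')>\underline V(A)-\varepsilon,\ V(A')<\underline V(A)+\varepsilon\}$$

is relatively open and meets every neighborhood of $A$. So every neighborhood of $A$ contains some $A'\in J$ with

$$\underline V(A)-\varepsilon<\underline V(A')<V(A')<\underline V(A)+\varepsilon.\tag{11}$$

*Step 2: a Cantor family (compare [15]).* For finite binary words $\sigma$, choose recursively points $A_\sigma\in J$ and closed balls $B_\sigma$ of $Z$ centered at them, such that:

- $B_\sigma$ has positive radius at most $2^{-|\sigma|}$, and $V<V(A_\sigma)+2^{-|\sigma|}$ on $B_\sigma$;
- $A_{\sigma0}=A_\sigma$, while $A_{\sigma1}$ lies in the relative interior of $B_\sigma$ and satisfies (11) with $A=A_\sigma$ and $\varepsilon=2^{-|\sigma|}$;
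- $B_{\sigma0}\cup B_{\sigma1}\subset B_\sigma$.

For $\alpha\in T=\{0,1\}^{\mathbb N}$, let $\zeta(\alpha)$ and $c(\alpha)$ be the limits of $A_\sigma$ and $\underline V(A_\sigma)$ along the prefixes of $\alpha$. The convergence is uniform, so both maps are continuous. Put $h=V\circ\zeta-c$, and let $T_0$ be the set of eventually zero sequences.

On $T_0$ we have $h>0$, and (11) gives $h(\sigma1000\cdots)<2^{1-|\sigma|}$. If $\alpha\notin T_0$, then $V(A_\sigma)\to c(\alpha)$ along the prefixes ending in $1$. Upper semicontinuity gives $h(\alpha)\ge0$, and $\zeta(\alpha)\in B_\sigma$ gives $h(\alpha)\le0$. Thus $h=0$ outside $T_0$.

Subtracting $c(\alpha)$ from every entry in the first row of $\zeta(\alpha)$, we may assume that $V\circ\zeta=h$.

*Step 3: extension to an interval.* Identify $T$ with the middle-thirds Cantor set. Consider a complementary interval. Let $A,A'$ be the values of $\zeta$ at its ends, and let $p,p'$ attain $V(A),V(A')$. With $\lambda\in[0,1]$ as the affine coordinate on the interval, define $\zeta$ there by

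$$A_\lambda=(1-\lambda)A+\lambda A'+\lambda(1-\lambda)(A-A')(p-p')\mathbf 1^\top.$$

Expanding the product gives

$$A_\lambda\big((1-\lambda)p+\lambda p'\big)=(1-\lambda)Ap+\lambda A'p'.$$

Hence $A_\lambda\in D$ and $V(A_\lambda)\ge0$. Moreover, $\|A_\lambda-A\|\le(1+\sqrt N)\|A-A'\|$, so the extension is continuous on $[0,1]$.

*Step 4: no rule exists.* Let $E_0\subset T_0$ be the compact set of sequences with at most one entry equal to $1$. By Step 2, $\inf_{E_0}h=0$. For a nonempty compact $E\subset T$, form the instance $\zeta_E$ by adding $\operatorname{dist}(x,E\cup E_0)$ to every entry in the first row of $\zeta(x)$. Its optimal value is $0$, and its set of optimal solutions is $E\setminus T_0$.

The map $E\mapsto\zeta_E$ is continuous for the Hausdorff metric. By Fubini's theorem, for any rule $\Phi$ the function

$$\pi(E)=\Pr\big[\Phi(\zeta_E,\cdot)\in E\setminus T_0\big]$$

is Borel. If (b) held, $\{E:E\not\subset T_0\}=\{\pi>0\}$ would be a Borel set. By Hurewicz's theorem [16, Section 27.B], this family of compact sets is complete analytic, and hence not Borel. So (b) fails. ∎

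## 4. Analytical Tests

All four examples are solved exactly. In the first two, $\Xi=\{0,1\}$ and $p=P(\xi=1)$.

**Example 1 (Theorem 1 of [8] fails).** Let

$$X=\{0\}\cup\{2^{-l}:l\ge0\},\qquad f=3\xi-\tfrac32x,\qquad\Psi=3\xi-1-x,\qquad\mathcal K=\mathbb R_-.$$

Then $\mathcal P(x)=\{p\le(1+x)/3\}$ and $v(x)=1-x/2$. Condition (2) holds everywhere.

The outer problem of [8] minimizes the largest expected loss among the stored distributions that belong to $\mathcal P(x)$. Start it with $p=0$, and suppose that it has visited $1,\dots,2^{-(k-1)}$. At these points its objective equals $v(x)\ge1/2$. At every other point only $p=0$ is feasible among the stored distributions, so the objective equals $-3x/2$. The unique next iterate is therefore $2^{-k}$.

The inner value exceeds the outer value and a new distribution is stored, so the method never stops. Its iterates converge to $0$, the unique maximizer of $v$. The faulty step is inequality (12) of [8], which bounds the distance to an intersection by the sum of the distances to the two sets. Harwood [21] found the same mechanism in a method for generalized semi-infinite programs. By Theorem 2(i), the iterates of Table 2 converge to the solution $x=1$.

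**Example 2 (one penalty level at a time fails).** Let $X=[0,1]$, let $\mathcal K$ be the positive semidefinite cone, and take

$$f=\xi+x^2(1-x),\qquad\Psi=\begin{pmatrix}-x(1-x)\xi&x\xi\\x\xi&1\end{pmatrix}.$$

Then $v(0)=1$ and $v(x)=x^2(1-x)$ for $x>0$. The unique optimal solution is $x=1$, and

$$x(1-x)p\le\operatorname{dist}(\mathbb E_P[\Psi],\mathcal K)\le x(1-x)p+x^2p^2.$$

Put $\rho=2^i\ge4$. The left inequality gives $w_i(2/\rho)\le4/\rho^2$. Now let $x\ge\delta>0$. If $1-x\ge1/(2\rho)$, taking $p=0$ gives $w_i(x)\ge\delta^2/(2\rho)$. Otherwise, taking $p=1/(4\rho)$ gives $w_i(x)\ge1/(16\rho)$.

Thus the exact minimizers of $w_i$, which form a minimizing sequence by (7), converge to the worst decision $0$. With $\eta_i=1/i$, the iterates of Table 2 converge to $1$ for every $a$.

**Example 3 (a duality gap at the solution).** Let $X=[0,1]$, $\Xi=\mathbb R^2$ and $\mathcal K=\mathbb R_-$. Write $\xi=(\xi_1,\xi_2)$. For a continuous $g\ge0$, take

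$$f=\min\{1,\xi_1\xi_2\}-x/2,\qquad\Psi=x\xi_1^2-g(x).\tag{12}$$

If $x>0$ and $g(x)=0$, then $\xi_1=0$ almost surely and $v(x)=-x/2$. Otherwise the point mass at $(\varepsilon,1/\varepsilon)$ is feasible for small $\varepsilon>0$, and $v(x)=1-x/2$. So there is always a unique optimal solution: the largest zero of $g$ in $(0,1]$ if there is one, and $x=1$ if there is none.

The dual value $\inf_{\lambda\ge0}\sup_\xi(f-\lambda\Psi)$ equals $1-x/2$ at every $x$. For $g(x)=|x-1/4|$, the dual reformulation therefore returns $x=1$, with value $1/2$. The true solution is $x=1/4$, with value $-1/8$. With $\xi_0=0$ and $\eta_i=1/i$,

$$w_i(1/4)-v(1/4)\le\max_{r\ge0}\,(ir-2^ir^2/4)=i^22^{-i}.$$

Hence $\kappa(1/4)\le\max_ii^32^{-i}=4$, and the iterates of Table 1 converge to $1/4$ for every $\tau\ge4$.

The same family explains why Theorem 1 contains a parameter. Consider a deterministic method that learns $g$ through queries. In each query it names an accuracy $\delta>0$ and receives some function within $\delta$ of $g$ in the uniform norm. It makes finitely many queries before each iterate.

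**Proposition 1.** *No such method has only optimal cluster points for every continuous $g\ge0$ in (12) and all admissible answers.*

**Proof.** Suppose that one does. Since solutions are unique, its iterates always converge to the solution. Put $g_0(x)=x$ and

$$g_{l+1}(x)=\begin{cases}(g_l(x)-\varepsilon_l)_+,&l\text{ even},\\ g_l(x)+\varepsilon_lx,&l\text{ odd},\end{cases}$$

where $0<\varepsilon_l\le2^{-l-3}$ is chosen below. Every $g_l$ vanishes at $0$ and lies within $1/4$ of $g_0$. The solution is $1$ for even $l$ and lies in $(0,1/4]$ for odd $l$.

In phase $l$, answer every query with $g_l$. End the phase when the method produces a new iterate above $3/4$ if $l$ is even, or below $1/2$ if $l$ is odd. Then set $\varepsilon_l=2^{-l-3}\delta_l$, where $\delta_l$ is the minimum of $1$ and all accuracies requested so far.

With this choice, every answer remains admissible for all later functions $g_{l'}$ and for their uniform limit $g$. Each phase ends, because the method is correct for $g_l$. The resulting run is admissible for the continuous function $g\ge0$, but its iterates do not converge. This is a contradiction. ∎

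**Example 4 (a cone for which every rule fails).** Enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$. Put $\psi(s)=\sum_l2^{-l}|s-q_l|$ and

$$\mathcal K=\{(\lambda,y,r)\in\mathbb R^3:sy-\lambda\psi(s)\le r\text{ for all }s\in\mathbb R\}.$$

Take $X=[0,1]$, $\Xi=\{-1,1\}$, $f=\xi$ and $\Psi=(1,\xi,x\xi-\psi(x))$. A distribution is feasible exactly when its mean belongs to $\partial\psi(x)\subset[-1,1]$. So $v$ is the right derivative of $\psi$, which jumps at every $q_l$.

Suppose that $\kappa$ were finite everywhere for some tolerances. The sets $\{\kappa\le l\}$ are closed because $w_i-v$ is lower semicontinuous. By Baire's theorem, one of them contains an interval. There $w_i\to v$ uniformly, so $v$ is continuous on that interval, a contradiction.

By Theorem 3, every rule has success probability zero on some solvable two-scenario instance with this cone. Dimension three is the smallest possible, since closed convex cones in $\mathbb R^2$ are polyhedral and Lemma 1(b) applies to them.

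## 5. Conclusions

For solvable problems whose cone, support and dependence on $\xi$ are semialgebraic, keeping cuts from all penalty levels yields optimal cluster points without a Slater or tail condition. On unbounded supports one parameter must be large enough, and deterministic finite-precision methods cannot avoid this. On compact supports the parameter is found automatically. On finite supports the modified algorithm, with suitable tolerances, covers every cone that any measurable method can cover. We have not tested the algorithms numerically, and rules for discarding cuts remain to be studied.

## References

1. Scarf, H. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*; Stanford University Press, 1958; pp. 201–209.
2. Delage, E.; Ye, Y. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Oper. Res.* **2010**, *58*, 595–612.
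3. Zhang, J.; Xu, H.; Zhang, L. Quantitative stability analysis for distributionally robust optimization with moment constraints. *SIAM J. Optim.* **2016**, *26*, 1855–1882.
4. Royset, J.O.; Wets, R.J.-B. Variational theory for optimization under stochastic ambiguity. *SIAM J. Optim.* **2017**, *27*, 1118–1149.
5. Luo, F.; Mehrotra, S. Distributionally robust optimization with decision dependent ambiguity sets. *Optim. Lett.* **2020**, *14*, 2565–2594.
6. Rahimian, H.; Mehrotra, S. On the relevance of incorporating decision dependence in distributional ambiguity. arXiv:2609.33926, 2026.
7. Tian, Y.; Zeng, B. A primal perspective on distributionally robust optimization: An investigation on modeling and solution strategies. arXiv:2608.04123, 2026.
8. Lin, S.; Zhang, J.; Shi, N. An alternating iteration algorithm for a parameter-dependent distributionally robust optimization model. *Mathematics* **2022**, *10*, 1175.
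9. Pflug, G.; Wozabal, D. Ambiguity in portfolio selection. *Quant. Finance* **2007**, *7*, 435–442.
10. Lignola, M.B.; Morgan, J. Inner regularizations and viscosity solutions for pessimistic bilevel optimization problems. *J. Optim. Theory Appl.* **2017**, *173*, 183–202.
11. Blankenship, J.W.; Falk, J.E. Infinitely constrained optimization problems. *J. Optim. Theory Appl.* **1976**, *19*, 261–281.
12. Royset, J.O.; Polak, E.; Der Kiureghian, A. Adaptive approximations and exact penalization for the solution of generalized semi-infinite min-max problems. *SIAM J. Optim.* **2003**, *14*, 1–34.
13. Dedieu, J.-P. Penalty functions in subanalytic optimization. *Optimization* **1992**, *26*, 27–32.
14. Lepskii, O.V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **1990**, *35*, 454–466.
15. Solecki, S. Decomposing Borel sets and functions and the structure of Baire class 1 functions. *J. Amer. Math. Soc.* **1998**, *11*, 521–550.
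16. Kechris, A.S. *Classical Descriptive Set Theory*; Springer, 1995.
17. Richter, H. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Dtsch. Ges. Versicherungsmath.* **1957**, *3*, 147–162.
18. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer, 1998.
19. van den Dries, L.; Miller, C. On the real exponential field with restricted analytic functions. *Israel J. Math.* **1994**, *85*, 19–56.
20. Aliprantis, C.D.; Border, K.C. *Infinite Dimensional Analysis*, 3rd ed.; Springer, 2006.
21. Harwood, S.M. A note on generalized semi-infinite program bounding methods. arXiv:1912.01075, 2019.
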